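\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Dynamic Network Formation without Memory:\\
A Convergence Theorem for Large Societies with Group Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which networks can foresighted agents form if they keep no record of the past?
Does the answer change if groups can deviate together? Song and van der Schaar
showed that patient agents can form any network that pays everyone a positive
amount. Their construction uses a public record of deviations, and punishments
that two agents can jointly evade. We show that in a large society both can be
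dispensed with at once. We assume that payoffs are polynomially bounded, that
the gain from a lone link is bounded, and that lone links satisfy a quantitative
full-dimensionality condition. Then there is a constant $C$ such that, with
$N\ge Ck$ patient agents, every network paying each agent at least $Ck/N$ is the
limit of a pure strategy equilibrium that depends only on the current network
and the pair currently meeting. After no history can a group of at most $k$
agents gain from a joint one-period change of links. For a fixed positive payoff
floor, $k$ can be a constant fraction of the population. Convergence takes
polynomial expected time from every initial network. The assumptions hold in the
connections model with finitely many types and a generic link cost.
\end{abstract}

\section{Introduction}

Self-interested agents who look only at today's payoffs often fail to build
efficient networks. Whether foresight cures this failure is a basic question in
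the theory of network formation, and it has received two different answers.
Dutta, Ghosal and Ray \cite{DGR} study agents who condition only on the current
network and the pair that is meeting, and who may deviate in pairs. They find
that efficient networks can be out of reach. Song and van der Schaar \cite{SV}
find that patient agents can reach every network in which all payoffs are
positive.

The positive answer rests on two supports. First, a public signal records
whether anyone has deviated recently. Song and van der Schaar regard this record
as essential, and identify it as the main reason why the two answers differ.
Second, their equilibrium is tested against individual deviations. During a
punishment all agents refuse all links. Two agents who meet and would both
profit from a link stay apart only because each expects the other to refuse.
This is the kind of behavior that pairwise stability was designed to exclude.

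In this paper we remove both supports together, in the formation game of
\cite{SV}. Agents see the current network and the selected pair. They use no
history, no calendar and no randomization. In every period, any group of at most
$k$ agents may jointly change its links for that period. We call payoffs
\textit{regular} if they are polynomially bounded, the gain from a lone link is
bounded, and the payoff vectors of lone links span the whole space with
polynomially bounded coefficients.

Theorem 1 is our main result. For regular payoffs and $N\ge Ck$, every network
that pays each agent at least $Ck/N$ is reached from every initial network, under
strategies that no such group wants to deviate from. The constant $C$ depends
only on the regularity bounds. The expected time to convergence is at most $N^C$,
and any discount factor above $1-N^{-C}$ suffices. A network that pays someone a
negative amount can never persist, so for fixed $k$ the theorem leaves undecided
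only the networks whose lowest payoff lies in an interval of length $O(1/N)$. If
all payoffs exceed a fixed $\varepsilon>0$, the deviating groups may contain a
constant fraction of society. Corollary 1 applies this to efficient networks in
the connections model. Proposition 1 shows that, however large $N$ is, the
theorem would be false if the spanning condition were replaced by mere full rank.

The idea is that the network can keep its own records. We divide the possible
links into matchings, each of which leaves out a designated agent. Formation
starts with a short random contest between the matchings, and the agent left out
by the winner fares badly on the way to the target. A departure from the plan
restarts the contest. Everyone except the current loser therefore wants to avoid
a restart, and the loser has no links with which to force one. Nobody needs to
know who deviated. The main difficulty is that the records are themselves links.
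They carry payoffs, and a group can erase or forge them. Most of the proof deals
with this.

Three limits should be kept in mind. Groups cannot commit to future actions,
make transfers, or agree on lotteries. The population must be large. Finally, as
in \cite{SV}, every agent may sever links in every period, whereas in \cite{DGR}
only the selected pair may do so. We impose the restrictions of \cite{DGR} on
information and deviations, but we do not use their timing.

Section 2 reviews the literature and Section 3 presents the model. Section 4
constructs the strategies and proves the theorem. Section 5 treats the
connections model, and Section 6 concludes.

\section{Literature Review}

The tension between stability and efficiency was identified by Jackson and
Wolinsky \cite{JW}. Dutta and Mutuswami \cite{DM} and Jackson and van den
Nouweland \cite{JN} extended static stability to groups, and our description of
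what a group can do follows \cite{JN}. Watts \cite{Watts} introduced the random
meeting process, with myopic agents. Page et al.\ \cite{PWK} and Herings et al.\
\cite{HMV} model foresight through dominance relations rather than discounted
payoffs.

The closest papers are \cite{DGR} and \cite{SV}. The former gives an
impossibility example, and sufficient conditions such as link monotonicity for
convergence to an efficient network. The latter proves the convergence theorem
described above. It also has a result on groups \cite[Proposition 4]{SV}, which
assumes that the target is core-stable and considers groups that commit to
building a separate network. We need no core condition and allow every feasible
change of links, but we do not allow commitment. The two results on groups are
thus not nested.

Judging a one-period group move by its equilibrium continuation value is the
approach of Konishi and Ray \cite{KR}. Gomes and Jehiel \cite{GJ} and Heitzig
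\cite{Heitzig} study the long-run efficiency of related Markov processes. For
repeated games, Ali and Liu \cite{AL} prove a folk theorem against one-period
deviations by coalitions of any size. They punish one scapegoat in each
coalition, an idea that also appears in DeMarzo \cite{DeMarzo}. We borrow the
principle that one unwilling member is enough. Their plans use the whole history,
including the identity of the deviating coalition, and their game has no state.
Neither the history nor that identity is available here.

Agent-specific punishments and full dimensionality come from Fudenberg and Maskin
\cite{FM}, and were extended to stochastic games with history-dependent
strategies by Dutta \cite{Dutta}. The obstacle posed by agents with identical
interests, which underlies Proposition 1, is known from Abreu et al.\ \cite{ADS}
and from \cite{AL}. Encoding the past in current play is familiar from repeated
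games with short memory, as in Barlo et al.\ \cite{BCS}. We also use two standard
combinatorial tools, the round-robin schedule and random codes. We know of no
earlier folk theorem for network formation in which strategies are memoryless and
pairs can deviate.

\section{Model}

\subsection{Network Topology}

The agents are $I=\{1,\dots,N\}$. Let $E$ be the set of the $M=N(N-1)/2$
unordered pairs of agents, called \textit{links}. A \textit{network} is a set
$h\subset E$, and we write $h+e$ for $h\cup\{e\}$. An agent is \textit{covered}
by $h$ if she has a link in $h$, and \textit{isolated} otherwise. Two distinct
links are \textit{adjacent} if they share an end. A \textit{matching} is a
network with no adjacent links.

\subsection{Dynamic Network Formation Game}

Time is discrete and the initial network is arbitrary. In each period, with
network $h$ inherited from the previous period, play proceeds as follows.
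\begin{itemize}
\item[1.] A pair $e\in E$ is selected uniformly, independently of the past.
Everyone observes $h$ and $e$. The links in $h+e$ are \textit{available}.
\item[2.] Simultaneously, each agent gives or withholds consent to each of her
available links.
\item[3.] The network for the period consists of the available links to which
both ends consent.
\end{itemize}

\subsection{Payoff Structure}

Agent $i$ receives $u_i(h)$ in each period in which the network is $h$, and
discounts the future by $\gamma\in(0,1)$. Agents may be heterogeneous. Their
types are commonly known and are absorbed into $u=(u_1,\dots,u_N)$. As in
\cite{SV}, an isolated agent receives zero, and $u_i(h)$ depends only on the
component of $h$ that contains $i$. In particular,
\begin{equation}\label{eq:add}
u(h)=\sum_{e\in h}u(\{e\})\qquad\text{for every matching }h.
\end{equation}

\begin{defn}[Regular payoffs]
Let $\beta$ be a positive integer. Payoffs are \textbf{$\beta$-regular} if
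\begin{itemize}
\item[(R1)] $u_i(\{e\})\le\beta$ and $|u_i(h)|\le N^\beta$ for all $i$, $e$ and
$h$;
\item[(R2)] each coordinate vector $\mathbf 1_i\in\mathbb R^N$ is a linear
combination of the vectors $u(\{e\})$, $e\in E$, with coefficients of absolute
value at most $N^\beta$.
\end{itemize}
\end{defn}

Lone links may be profitable or costly. Apart from the bound $N^\beta$, nothing
is assumed about components with three or more agents.

\subsection{Example: Connections Model}\label{sec:conn}

In the connections model with heterogeneous agents \cite{JW,SV},
\[
u_i(h)=\sum_{j\ne i}\delta^{d_{ij}-1}f(\theta_j)-c\,|\{j:ij\in h\}|.
\]
Here $d_{ij}$ is the distance in $h$ (infinite for unconnected agents),
$\delta\in(0,1)$, $c>0$, and $f(\theta_j)>0$ is the value of agent $j$'s type.
Suppose that types lie in a fixed finite set, that no type has $f(\theta)=c$, and
that $N\ge3$. Put $a_j=f(\theta_j)-c$. For distinct $i,j,l$,
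\[
\frac{2}{a_i}\mathbf 1_i=\frac{u(\{ij\})}{a_ia_j}+\frac{u(\{il\})}{a_ia_l}
-\frac{u(\{jl\})}{a_ja_l}.
\]
Hence payoffs are $\beta$-regular for some $\beta$ that depends on neither $N$
nor the assignment of types.

\section{Network Convergence Theorem without Memory}

\subsection{Strategy, Stability and Convergence}

A \textit{rule} is a map $F$ that assigns a network $F(h,e)\subset h+e$ to each
network $h$ and pair $e$. It stands for the pure strategy profile in which each
agent consents exactly to her links in $F(h,e)$. Let $U_i(h)$ be agent $i$'s
expected discounted payoff when this period's network is $h$ and the rule is
followed afterwards.

Suppose that the rule prescribes $X=F(h,e)$. A group $S\subset I$ can
\textit{induce} $Y\subset h+e$ if every link of $Y\setminus X$ has both ends in
$S$ and every link of $X\setminus Y$ has an end in $S$. These are exactly the
networks that $S$ can obtain while all other agents follow the rule. The group
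need not contain the selected pair.

\begin{defn}[Stability]
A rule is \textbf{$k$-stable} if at no $(h,e)$ can a nonempty group $S$ with
$|S|\le k$ induce a network $Y$ such that $U_i(Y)>U_i(F(h,e))$ for all $i\in S$.
It is \textbf{strictly $k$-stable} if, whenever such a group induces
$Y\ne F(h,e)$, some $i\in S$ has $U_i(Y)<U_i(F(h,e))$.
\end{defn}

By the one-step deviation principle, a $1$-stable rule is a subgame perfect
equilibrium, even if agents can recall the entire history. Under a $2$-stable
rule, no available link is left unformed when both of its ends would gain from
it.

\begin{defn}[Convergence]
A rule \textbf{converges strongly} to $g$ if, from every initial network, with
probability one the network equals $g$ in all but finitely many periods.
\end{defn}

\subsection{Construction of Equilibrium Strategies}

Fix $\beta$, $k$, and a target network $g$ that covers every agent. Throughout,
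$N/k$ is assumed to be sufficiently large in terms of $\beta$. Set
\[
m=k+3,\qquad w=300\beta k,\qquad P=\lfloor N/(50w)\rfloor,
\]
\[
B=N^\beta,\qquad \Delta=N^4B,\qquad \Gamma=N^7B,\qquad R=N^3B^2\Gamma .
\]
Formation has three phases. In the \textit{opening}, a small matching is chosen
at random. It names a long \textit{corridor} of matchings, along which rewards
and penalties are paid. In the \textit{final phase}, the agents build $g$.

\paragraph{Classes.}
We partition $E$ into matchings $E_1,\dots,E_p$, called \textit{classes}. Each
class $E_q$ has an \textit{outsider} $v(q)$, whom it does not cover. For odd $N$,
let $E_q=\{ij:i+j\equiv2q \pmod N\}$ and $v(q)=q$. For even $N$, do this with
$N+1$ agents and then delete agent $N+1$. The last class is now a perfect
matching of $I$. Split it into classes of sizes $\lceil N/4\rceil$ and
$\lfloor N/4\rfloor$, and give each an outsider covered by the other. In both
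cases $N\le p\le N+2$, and the sizes $n_q=|E_q|$ satisfy
\[
N/2\ge n_1=\dots=n_N\ge\dots\ge n_p\ge N/5 .
\]
Each agent $i$ is the outsider of $\nu_i\in\{1,2\}$ classes.

For each $e\in E_q$ choose a \textit{switch set} $D(e)$, consisting of exactly
two links from each other class, with three properties. It contains every link
adjacent to $e$ in a class $q'>q$. It contains no link adjacent to $e$ in a class
$q'<q$. Each agent outside $e$ lies in at most $50$ of its links. To obtain such
a set, start with the required links, of which there are at most two per class
and two per agent outside $e$. Then add links not adjacent to $e$, one at a time.
Fewer than $N/10$ agents can ever reach the limit of $50$, and every class has at
least $N/5$ disjoint links, so a choice is always possible.

\paragraph{Seeds.}
A \textit{seed} is a nonempty subset of one class with at most $m$ links. It is
\textit{full} if it has $m$ links. Its \textit{holders} are the agents it covers,
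and its outsider is that of its class. The \textit{rank} of a seed in $E_q$ is
$q$ if it is a single link, and $p+q$ otherwise.

\paragraph{Blocks and rounds.}
Choose greedily a matching of $\lfloor N/10\rfloor$ links from distinct classes,
called the \textit{pool}. Reserve from it an ordered set $A_*$ of $w$ links and
one further link $z$, and put $K=A_*+z$. Divide the rest into parts
$Z_1,Z_2,Z_3$ of at least $N/40$ links each.

A \textit{round} is a list of $3P$ \textit{blocks}, each an ordered set of $w$
links. It is built as follows.
\begin{itemize}
\item[1.] For $a=1,2,3$, fill an array of $w$ rows and $P$ columns with distinct
links of $Z_a$.
\item[2.] A round may have a \textit{payment link} $b\in E$. In that case the
arrays are filled with links that avoid the ends of $b$, and then the top entry
of the first column of the third array is replaced by $b$.
\item[3.] In each array, permute the entries within each of the rows
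$2,\dots,w$. The permutations will be chosen in Lemma \ref{lem:far}.
\item[4.] The blocks are the columns, ordered from top to bottom. List the first
columns of arrays $1,2,3$, then their second columns, and so on.
\end{itemize}
A payment link is thus the first link of the third block of its round.

To each full seed $A_0\subset E_q$ we attach its own list of rounds. It begins
with $\Gamma$ \textit{waiting rounds}. These have no payment link, and their
arrays avoid the holders of $A_0$, the outsider $v(q)$, and the class $E_q$. This
excludes at most $2m+2$ pool links, so the arrays can be filled. Then, for each
$b\in E$, there are $2R$ rounds with payment link $b$. Before step 3, the arrays
of these rounds are the same for all full seeds. The list ends with the common
block $A_*$.

\paragraph{Corridors.}
Let $A_1,A_2,\dots,A_*$ be the blocks attached to the full seed $A_0$. For
$t\ge0$ with $A_t\ne A_*$, the \textit{segment} starting at $A_t$ consists of the
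$w$ networks
\[
A_t\cup\{\text{the first $j$ links of }A_{t+1}\},\qquad j=0,\dots,w-1 .
\]
The last segment consists of $A_*$ alone, and is shared by all full seeds. Each
round with a payment link is declared either \textit{on} or \textit{off}. If it
is on, its payment link is also included in the $w$ networks of the segment
starting at its fourth block. These declarations will be made in Lemma
\ref{lem:values}.

The \textit{corridor} of $A_0$ is the list of all these networks in order. The
\textit{successor} of a network is the next one in the list, and the successor of
$A_*$ is $K$. The successor of $X$ has exactly one link outside $X$, called the
\textit{trigger} of $X$. Any three consecutive sets among $A_0,A_1,\dots,A_*$
cover disjoint sets of agents, and a payment link shares no end with any other
link of its round. So every network in a corridor is a matching with at most $2w$
links.

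Seeds, and networks in the first segment of a corridor, are \textit{opening
networks}. Each has a unique seed, because $A_1$ consists of pool links outside
the class of $A_0$. We apply the words class, holder, outsider and rank to an
opening network through its seed. The networks in later segments are
\textit{corridor networks}. All but at most one of their links lie in the pool.
The \textit{final networks} are $g$ and the networks $X$ with
$K\subset X\subset K\cup g$ and $g\not\subset X$. For a final network, put
$r(X)=|g\setminus X|$. All other networks, including the empty one, are
\textit{unplanned}.

Call two networks \textit{far} if one contains a matching of more than $k$ links
that the other lacks. A group of at most $k$ agents cannot induce either from the
other.

\begin{lem}\label{lem:far}
The permutations can be chosen so that, whichever rounds are on, the following
pairs of networks are far:
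\begin{itemize}
\item[a.] corridor networks in different segments, of the same or of different
corridors;
\item[b.] an opening network and a corridor network;
\item[c.] opening networks of different classes, at least one of which has a full
seed;
\item[d.] an opening network and a network containing $K$.
\end{itemize}
\end{lem}

\begin{proof}
We first arrange that any two blocks share at most $w/3$ links. The block $A_*$
shares at most one link with any other, and blocks of one array are disjoint.
Treat the arrays one at a time, permuting rows independently and uniformly. A
given column contains any $j$ specified links in rows $2,\dots,w$ with
probability at most $P^{-j}$. It therefore shares more than $w/3$ links with a
given earlier block with probability at most $2^wP^{-w/3}\le P^{-w/4}$.

Put $x=N/k$. Then $N\le x^k$ and $P\ge\sqrt x$. There are at most
$2N(3N/m)^m\le2Nx^{8k}$ full seeds. Each has at most $2N^{12+3\beta}$ rounds, and
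each round has at most $N$ blocks. Hence the number of pairs formed by a column
of the current array and an earlier block is at most
\[
N^{16+3\beta}x^{8k}\le x^{(24+3\beta)k}<x^{w/8}\le P^{w/4}.
\]
By the union bound, suitable permutations exist at every step.

(a) Let the segments of $X$ and $Y$ start at blocks $A$ and $A'$. By symmetry we
may assume that $A'$ is not the block following $A$. Then $X$ contains at most
$2w/3+1$ links of $A'$, and $w/3-1>k$.

(b) A corridor network has at most two links in any class. So it lacks at least
$m-2>k$ links of any full seed, and has at least $w-2>k$ links outside any seed.
Every opening network either contains a full seed or is a seed.

(c) An opening network has at most one link in each class other than its own,
and $m-1>k$.

(d) An opening network contains at most one link of $K$.
\end{proof}

No corridor network contains $K$, and no opening or corridor network covers all
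agents. Together with Lemma \ref{lem:far}, this shows that the four kinds of
networks are disjoint and that successors are well defined.

\paragraph{Restarting.}
When formation restarts, many links may be available, and a group may prefer a
seed other than the prescribed one. The next notion will prevent this.

\begin{defn}[Secure network]
An opening network $X\subset G$ of class $q$ is \textbf{secure in $G$} if one of
the following holds:
\begin{itemize}
\item[(S1)] its seed is full, and $G$ contains no later opening network with the
same seed;
\item[(S2)] its seed is not full, $X=G\cap E_q$, and $X$ has a link neither of
whose ends holds a seed of higher rank contained in $G$.
\end{itemize}
\end{defn}

To \textit{complete} a seed in $G$, add links of its class from $G$ until it is
full or none remain. If it is then full, take the last opening network with that
seed which is contained in $G$. Completing a seed of highest rank in $G$ gives a
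secure network. Thus every nonempty $G$ contains a secure network, and we fix
one, $\Omega(G)$.

A link $e$ is \textit{fresh} for $h$ if both its ends are isolated in $h$. In
that case let $\Omega(h,e)$ be a completion of $\{e\}$ in $h+e$. It is secure in
$h+e$, because the ends of $e$ have no other available link. A link of $h$ is
\textit{free} if it is adjacent to no link of $h$ and is the only link of its
class in $h$. If $h$ has free links, fix one, $\ell(h)$. Call $h$
\textit{crowded} if it has more than $3w$ links.

\paragraph{The rule.}
We set $F(h,e)=h$ except in the following cases.
\begin{itemize}
\item[1.] \textit{$h$ is a seed that is not full.} If $e$ is in its class, then
$F(h,e)=h+e$. If $h=\{e'\}$ and $e\in D(e')$, then $F(h,e)=\{e\}$.
\item[2.] \textit{$h$ lies in a corridor.} If $e$ is its trigger, then $F(h,e)$
is its successor.
\item[3.] \textit{$h\ne g$ is final.} If $e\in g\setminus h$, then $F(h,e)=g$
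when $g\subset h+e$, and $F(h,e)=h+e$ otherwise. If $e=z$, then
$F(h,e)=\Omega(h)$.
\item[4.] \textit{$h$ is unplanned.} If $e$ is not fresh, then
$F(h,e)=\Omega(h+e)$. If $e$ is fresh, then $F(h,e)=\Omega(h,e)$, with one
exception. If $h$ is crowded and has a free link, and the class of $e$ does not
contain $\ell(h)$ and has an outsider who is isolated in $h$, then
$F(h,e)=\{\ell(h)\}$.
\end{itemize}
The restart in case 3 is deliberate. It makes an unfinished target fragile, so
that nobody wants to delay its completion.

\begin{lem}\label{lem:avail}
Let $X=F(h,e)$ and $G=h+e$.
\begin{itemize}
\item[a.] If $X$ is an opening network, it is secure in $G$.
\item[b.] If $X$ is a corridor network, $G$ contains neither its trigger nor any
final network.
\item[c.] If $X$ is final, every other final network $Y\subset G$ has
$r(Y)>r(X)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The networks $\Omega$ are secure, and in the exception to case 4 the link
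$\ell(h)$ is still free in $G$. It remains to consider an opening network $h$. If
$G=X$ the claim is clear. If $X=h$ has a full seed, then $e$ is not its trigger,
so (S1) holds. If $X=h$ is a seed with between $2$ and $m-1$ links and $e$ lies
in another class, the only new seed is $\{e\}$, which has lower rank. Finally,
suppose that $G$ consists of two links of different classes. Either they are not
adjacent, or the switch sets select the one of higher class. In both cases (S2)
holds.

(b) Either $h=X$ and $e$ is not the trigger, or $X$ is the successor of $h$. If
$X$ succeeds $h$ within a segment, then $G=X$. If $X$ begins a segment, then $G$
consists of $A_t\cup A_{t+1}$ and possibly a retained payment link. The trigger
is $z$ or the first link of $A_{t+2}$, and it lies outside $G$ by the
disjointness noted above. Next, $G$ covers fewer than $N$ agents, so
$g\not\subset G$. And $K\subset G$ would require $h=A_*$ and $e=z$, in which case
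$X=K$.

(c) This is clear if $X=g$. Otherwise $X=K\cup(G\cap g)$ and $g\not\subset G$, so
$K\subset Y\subsetneq X$.
\end{proof}

\subsection{The Network Convergence Theorem}

An agent can secure zero by withholding all consent. So a network to which an
equilibrium converges must satisfy $u_i(g)\ge0$ for all $i$
\cite[Proposition 2]{SV}. In a large society with regular payoffs this condition
is nearly sufficient, even without memory and with group deviations.

\begin{thm}\label{thm:main}
For every positive integer $\beta$ there is a constant $C$ with the following
property. Let $k\ge1$ and $N\ge Ck$, let payoffs be $\beta$-regular, and let $g$
be a network with
\[
u_i(g)\ge Ck/N\qquad\text{for all }i .
\]
Then there is a rule that converges strongly to $g$ and is strictly $k$-stable
for every $\gamma\in[1-N^{-C},1)$. From every network, the expected time to reach
$g$ is at most $N^C$.
\end{thm}

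We prove this for the rule just constructed. We first check convergence. We then
design continuation values for the opening, and show that the corridors can
deliver them. Last, we examine all deviations. Constants in $O(\cdot)$ are
absolute, and estimates for vectors hold in each coordinate.

\paragraph{Step 1: convergence.}
An unplanned network leads to an opening network in one period. A seed that is
not full never shrinks, and it grows with probability at least $1/(3N)$ in each
period. So it becomes full in expected time $O(N^2)$. A corridor has
$N^{O(\beta)}$ networks, each lasting $M$ periods on average. From a final
network $X\ne g$, the process reaches $g$ or restarts within expected time $M$.
It reaches $g$ first exactly when all $r(X)$ missing links are selected before
$z$, which has probability $1/(r(X)+1)\ge1/(M+1)$. Hence the time $\tau$ to reach
$g$ has expectation at most some $T=N^{O(\beta)}$, from every network. Once
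formed, $g$ persists.

Put $\hat u(h)=u(h)-u(g)$, and define the \textit{relative value}
\[
V(h)=\mathbb E\Big[\sum_{t=0}^{\tau-1}\hat u(h_t)\ \Big|\ h_0=h\Big].
\]
The Markov property gives $\mathbb E\tau^2\le2T^2$. Since $|\hat u_i|\le2B$ and
$1-\gamma^t\le(1-\gamma)t$,
\[
\Big|U_i(h)-\frac{u_i(g)}{1-\gamma}-V_i(h)\Big|\le2B(1-\gamma)T^2<\frac12
\]
for $\gamma\ge1-N^{-C}$ and large $C$. It therefore suffices to prove the
following.
\begin{quote}
$(\ast)$ If $X=F(h,e)$ and a group $S$ with $|S|\le k$ induces $Y\ne X$, then
$V_i(X)-V_i(Y)\ge1$ for some $i\in S$.
\end{quote}
For a network $X$ in a corridor, with successor $X^+$, we have
\begin{equation}\label{eq:step}
V(X)=M\hat u(X)+V(X^+).
\end{equation}

\paragraph{Step 2: scores.}
Let $\Lambda=c_0w$, where $c_0$ is a large absolute constant. We may assume that
$\Lambda\le N/100$. The constants in $O(\cdot)$ then do not depend on $c_0$.

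\begin{lem}\label{lem:scores}
One can assign a \textbf{score} $s(X)\in\mathbb R^N$ to each seed $X\subset E_q$
so that:
\begin{itemize}
\item[a.] if $X$ is not full, then $s(X)=\frac1M\sum_e s(F(X,e))$;
\item[b.] if $i$ is a holder, then $1\le s_i(X)\le O(1)$; this number depends
only on $i$ and the rank of $X$, and rises by at least $N^{-2}$ when the rank
rises;
\item[c.] if $i$ is the outsider, then $-O(N)\le s_i(X)\le-\Lambda$;
\item[d.] for every other agent, $s_i(X)=0$ if $|X|=1$, and
$s_i(X)=2\Lambda\nu_i/(n_q-1)+O(m/N)$ if $|X|\ge2$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\lambda_q=1+q/N^2$. For $e\in E_q$, let $s_i(\{e\})$ be $\lambda_q$ if
$i\in e$, $-\Lambda$ if $i=v(q)$, and $0$ otherwise. Property (a) at $\{e\}$ says
that the average of $s(\{e,e'\})$ over $e'\in E_q\setminus\{e\}$ must equal
\[
\hat s(e)=s(\{e\})+\frac1{n_q-1}\sum_{e'\in D(e)}\big(s(\{e\})-s(\{e'\})\big).
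\]
We compute $\hat s$ from the properties of $D(e)$. If $i\in e$, then
$\hat s_i(e)$ equals
\[
H_i(q)=\lambda_q+\frac1{n_q-1}\Big[2(p-1)\lambda_q+2\Lambda\nu_i
-\sum_{q'>q:\ E_{q'}\text{ covers }i}\lambda_{q'}\Big].
\]
The bracket is increasing in $q$ and lies between $N/2$ and $O(N)$, while $n_q$
is nonincreasing. So $2\le H_i(q)\le O(1)$, and $H_i(q)-\lambda_q$ is increasing.
If $i\notin e$, then $i$ lies in at most $50$ links of $D(e)$, and so
\begin{equation}\label{eq:shat}
\hat s_i(e)=
\begin{cases}
2\Lambda\nu_i/(n_q-1)+O(1/N), & i\ne v(q),\\
-\Lambda-2\Lambda(p-\nu_i)/(n_q-1)+O(1/N), & i=v(q).
\end{cases}
\end{equation}

Fix $i$ and $q$. We extend $\hat s_i$ to a function $\sigma$ on the seeds in
$E_q$ that is a martingale when links of $E_q$ are added in uniformly random
order. Let $E'$ be the set of links of $E_q$ that do not contain $i$, and let
$\mu$ be the mean of $\hat s_i$ on $E'$. For a seed $X\subset E'$ put
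\[
\rho(X)=\mu+\frac{|E'|-1}{|E'|-|X|}\sum_{e\in X}\big(\hat s_i(e)-\mu\big).
\]
Adding a uniform link of $E'\setminus X$ multiplies the sum, in expectation, by
$(|E'|-|X|-1)/(|E'|-|X|)$. So $\rho$ is a martingale under growth within $E'$.
Also $\rho(\{e\})=\hat s_i(e)$, and $\rho(X)=\mu+O(m/N)$ by \eqref{eq:shat}.

If $E_q$ does not cover $i$, take $\sigma=\rho$. Otherwise let $\sigma(X)=H_i(q)$
when $i$ holds $X$, and
\[
\sigma(X)=H_i(q)+\frac{n_q-1}{n_q-|X|}\big(\rho(X)-H_i(q)\big)=\rho(X)+O(m/N)
\]
when she does not. In the latter case the next link avoids $i$ with probability
$(n_q-|X|-1)/(n_q-|X|)$, so $\sigma$ is again a martingale. In all cases
$\sigma(\{e\})=\hat s_i(e)$.

Set $s_i(X)=\sigma(X)$ for $|X|\ge2$. The martingale property gives (a), and the
estimates above give (b)--(d).
\end{proof}

We give each opening network the score of its seed. Put
$\kappa_i=2\Lambda\nu_i/(n_1-1)$, so that $0<\kappa_i\le1/2$. For large $c_0$,
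the scores in part (d) lie in $[0,1/2]$. At seeds with at least two links they
are at least $\kappa_i-O(m/N)$, and they equal $\kappa_i+O(m/N)$ in the first $N$
classes.

\paragraph{Step 3: values.}

\begin{lem}\label{lem:values}
The rounds can be declared on or off so that, for some vector $W$ with all
$W_i\le-N^6\Gamma$, the following hold.
\begin{itemize}
\item[a.] For an opening network, $V(X)=W+\Gamma s(X)+O(\Delta)$.
\item[b.] For a final network, $V(X)=\frac{r(X)}{r(X)+1}W+O(N\Gamma)$.
\item[c.] For a corridor network, $V(X)\le V(K)+O(\Delta)$.
\item[d.] Each opening or corridor network $X$ has at most one
\textbf{exceptional} agent, who is isolated in $X$. Every other agent satisfies
$V_i(X)\ge W_i-O(\Delta)$. Unless $X$ is a single link that she does not hold,
she also satisfies $V_i(X)\ge W_i+\Gamma(\kappa_i-O(m/N))$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a full seed $A_0$. For each $b\in E$, declare on exactly $R+y_b$ of its
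rounds with payment link $b$, where $y_b$ is an integer with $|y_b|\le R$. All
corridors have the same length. Outside $A_*$, an occurrence of a link in row $j$
of a block accounts for its presence in exactly $2w-j$ networks. Turning a round
on adds its payment link to $w$ more. The permutations do not move links between
rows. By \eqref{eq:add}, therefore,
\begin{equation}\label{eq:total}
M\sum_{X\text{ in the corridor}}\hat u(X)=J+Q(A_0)+Mw\sum_{b\in E}y_b\,u(\{b\}),
\end{equation}
where $J$ depends on neither $A_0$ nor $y$, and $Q(A_0)=O(Mw\Gamma B)$ collects
the payoffs from the links of $A_0$ and of the waiting rounds.

The vector $(\Gamma s(A_0)-Q(A_0))/(Mw)$ is $O(\Gamma B)$. By (R2) it equals
$\sum_by_bu(\{b\})$ for some real $y_b=O(N\Gamma B^2)$. Round these numbers to
integers. They lie in $[-R,R]$, and rounding changes each coordinate of
\eqref{eq:total} by at most $MwNB\le\Delta$. Put $W=J+V(K)$. Then
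\eqref{eq:step} gives (a) for full seeds, and hence for all networks in first
segments. For the other seeds, the score is a martingale until the seed is full,
by Lemma \ref{lem:scores}(a), and the expected sum of $|\hat u_i|$ until then is
$O(N^2B)$. This proves (a). Part (b) follows from (a) and the restart probability
found in Step 1.

Now consider the $3Pw$ networks in the segments that start at the blocks of one
round. An agent is covered in at most $3w$ of them by links of that round, and in
at most $w$ by the block that follows the round. When covered she earns at most
$\beta$. For large $C$, the hypothesis on $g$ gives $Pu_i(g)\ge2\beta$. So the
sum of $\hat u_i$ over these networks is at most $4w\beta-6w\beta\le-1$, and its
sum over any subset of them is at most $4w\beta$. Hence, if $X'$ comes after $X$
in a corridor or equals $K$, and $t$ complete rounds lie between them, then
\begin{equation}\label{eq:rise}
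V_i(X')\ge V_i(X)+tM-O(\Delta).
\end{equation}
Taking $X'=K$ proves (c). Taking also $X=A_0$ gives
$J_i\le-2RM^2+O(N\Gamma)$. By (b), $W=(r(K)+1)(J+O(N\Gamma))$. As
$R\ge N^3\Gamma$, it follows that $W_i\le-N^6\Gamma$.

For an opening network, (d) follows from (a) and Lemma \ref{lem:scores}, with the
outsider as the exceptional agent. Let $X$ be a corridor network in the corridor
of $A_0$. By \eqref{eq:rise}, the bounds pass from $A_0$ to $X$ for everyone but
the outsider of $A_0$. If she is isolated in $X$, she is the exceptional agent.
If she is covered, then at least $\Gamma-1$ complete rounds precede $X$. In that
case \eqref{eq:rise} gives her at least
$W_i+(\Gamma-1)M-O(N\Gamma)\ge W_i+\Gamma$, and no exception is needed.
\end{proof}

\paragraph{Step 4: deviations that restart the contest.}
For an unplanned network $Y$, let $\bar s(Y)=\frac1M\sum_{e'}s(F(Y,e'))$. Lemma
\ref{lem:values}(a) gives
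\begin{equation}\label{eq:unplanned}
V(Y)=W+\Gamma\bar s(Y)+O(\Delta).
\end{equation}

\begin{lem}\label{lem:restart}
Statement $(\ast)$ holds if $X$ is an opening or corridor network and $Y$ is
unplanned.
\end{lem}

\begin{proof}
The network $X$ is a matching with at most $2w$ links. So $Y$ covers at most $5w$
agents, and no agent has more than $k$ links in $Y$. Let $e'$ be the pair
selected in the next period. It fails to be fresh with probability $O(w/N)$, and
it lies in any given class with probability $O(1/N)$. Scores are bounded above by
an absolute constant, so events of probability $O(w/N)$ add at most $O(w/N)$ to
$\bar s_i(Y)$.

For an agent $i$, let $L_i$ be the event that $e'$ is fresh and lies in a class
with outsider $i$. Its probability is at least $(N/5-5w)/M\ge1/(3N)$. On $L_i$,
agent $i$'s score at $\Omega(Y,e')$ is at most $-\Lambda$. There are three cases.

\textit{Case 1: $Y$ is not crowded.} An agent who is isolated in $X$ cannot
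change $X$ alone. So $S$ has a member $i$ who is not exceptional. With
probability $1-O(w/N)$, the link $e'$ is fresh, avoids $i$, and lies in a class
that does not meet $Y$. Then $F(Y,e')=\{e'\}$, and $i$'s score is at most zero.
On $L_i$ the rule prescribes $\Omega(Y,e')$. Hence
\begin{equation}\label{eq:loss}
\bar s_i(Y)\le-\frac{\Lambda}{3N}+O\Big(\frac wN\Big).
\end{equation}

\textit{Case 2: $Y$ is crowded and has a free link.} The group has added more
than $w$ links, so $Y$ covers at least four of its members. Choose such a member
$i$ who is neither exceptional nor an end of $\ell(Y)$. At most $10w$ classes
have an outsider covered by $Y$. So with probability $1-O(w/N)$ the rule
prescribes $\{\ell(Y)\}$, where $i$'s score is at most zero. Since $Y$ covers
$i$, the rule prescribes $\Omega(Y,e')$ on $L_i$. Thus \eqref{eq:loss} holds
again.

\textit{Case 3: $Y$ is crowded and has no free link.} We first find $i\in S$ who
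satisfies the second bound in Lemma \ref{lem:values}(d). If $X$ is not a single
link, any member who is not exceptional will do. Suppose that $X$ is a single
link. It is secure, so it is the only available link of its class. If neither of
its ends were in $S$, it would be free in $Y$. So we can take $i$ to be one of
its ends.

For fresh $e'$ the rule prescribes $\Omega(Y,e')$, which has the class of $e'$.
Agent $i$ can hold it only if $i\in e'$ or that class contains one of her links
in $Y$. This has probability $O(k/N)$. Outside this event and the at most two
classes $q>N$, her score is at most $\kappa_i+O(m/N)$. Taking $L_i$ into account,
\[
\bar s_i(Y)\le\kappa_i-\frac{\Lambda}{3N}+O\Big(\frac wN\Big).
\]

In all three cases, \eqref{eq:unplanned} and Lemma \ref{lem:values}(d) give
\[
V_i(X)-V_i(Y)\ge\Gamma\Big(\frac{\Lambda}{3N}-O\Big(\frac wN\Big)\Big)-O(\Delta).
\]
For large $c_0$ this is at least $\Gamma/N-O(\Delta)\ge1$.
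\end{proof}

\paragraph{Step 5: all other deviations.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to verify $(\ast)$ in the cases not covered by Lemma
\ref{lem:restart}. Write $G=h+e$.

Call the deviation a \textit{retreat} if $Y$ precedes $X$ in the same segment, or
if $X=K$ and $Y=A_*$. In a retreat, the link most recently added to $X$ is
removed, so one of its ends $i$ is in $S$. She is isolated in $Y$ and in every
network between $Y$ and $X$. By \eqref{eq:step} she loses at least
$Mu_i(g)\ge1$. So $(\ast)$ holds for retreats.

\textit{Suppose that $X$ is an opening network.} By Lemma \ref{lem:far}(b) and
(d), and because $Y$ covers fewer than $N$ agents, $Y$ is neither a corridor
network nor final. So we may assume that $Y$ is an opening network. Recall that
$X$ is secure in $G$. Let $X_0$ and $Y_0$ be the two seeds.
\begin{itemize}
\item[1.] If $X_0=Y_0$, this seed is full, and by (S1) the deviation is a
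retreat.
\item[2.] Suppose that $X_0\ne Y_0$ lie in the same class. Then $X_0$ has a link
outside $Y_0$, either because $X_0$ is full or by (S2). The network $Y$ has no
link of this class outside $Y_0$, so an end $i$ of that link is in $S$. Since the
class is a matching, she does not hold $Y_0$. Her score falls by at least $1/2$.
\item[3.] Suppose that the classes differ. By Lemma \ref{lem:far}(c) neither seed
is full, so $X=X_0$ and $Y=Y_0$ have no link in common. The link provided by (S2)
therefore has an end $i\in S$. Either she does not hold $Y$, or $Y$ has lower
rank than $X$. Her score falls by at least $N^{-2}$.
\end{itemize}
In the last two cases, Lemma \ref{lem:values}(a) shows that $i$ loses at least
$\Gamma N^{-2}-O(\Delta)=N\Delta-O(\Delta)\ge1$.

\textit{Suppose that $X$ is a corridor network.} By Lemma \ref{lem:far}(a) and
(b) and Lemma \ref{lem:avail}(b), the network $Y$ is either unplanned or in the
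segment of $X$. Later networks of that segment contain the trigger of $X$, which
is not available. So the only case left is a retreat.

\textit{Suppose that $X$ is final.} The numbers $r/(r+1)$ for $0\le r\le M$,
together with the number $1$, are at least $N^{-4}$ apart. Recall that
$W_i\le-N^6\Gamma$. If $Y$ is final, then $r(Y)>r(X)$ by Lemma
\ref{lem:avail}(c). If $Y$ is an opening network or is unplanned, then
$V(Y)=W+O(N\Gamma)$. In both cases Lemma \ref{lem:values}(b) shows that every
agent loses at least $N^2\Gamma-O(N\Gamma)\ge1$. Now let $Y$ be a corridor
network. If $X\ne K$, then $r(X)<r(K)$, and the same bound follows from Lemma
\ref{lem:values}(b) and (c). If $X=K$, then $G=K+e$ contains no block other than
$A_*$. So $Y=A_*$, and the deviation is a retreat.

This proves $(\ast)$. The theorem follows from Step 1.
\end{proof}

\subsection{The Role of Regularity}

The proof uses (R2) to reward one agent without rewarding another. For generic
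payoffs the vectors $u(\{e\})$ span $\mathbb R^N$, and one might hope that this
alone is enough. It is not, whatever the size of the population.

\begin{prop}\label{prop:twins}
Let $N\ge3$ and let $g$ be the complete network. There are $\gamma_0<1$ and a
nonempty open set of payoff structures with the following properties. Condition
(R1) holds with $\beta=3$, the vectors $u(\{e\})$ span $\mathbb R^N$, and
$u_i(g)>1/2$ for all $i$. Yet for $\gamma>\gamma_0$, no $2$-stable rule converges
strongly to $g$.
\end{prop}

\begin{proof}
Define $u^0$ as follows. Agents $1$ and $2$ each get $2$ if the link $12$ is a
component, $1$ if they lie together in a larger component, and $0$ otherwise.
Every other agent gets $1$ when covered. We show that the last assertion holds on
a neighborhood of $u^0$. This suffices, because the spanning condition holds on
an open dense set and the other two conditions hold near $u^0$.

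Suppose not. Then there are $u^n\to u^0$ and $\gamma_n\to1$, each with a
$2$-stable rule that converges strongly to $g$. There are finitely many rules, so
we may take the same rule $F$ for all $n$. The quantities
$U_i(h)-u^n_i(g)/(1-\gamma_n)$ converge to the relative values $V_i(h)$ of $F$
under $u^0$, and $V_1=V_2$. Passing to the limit in the definition of stability,
we get $V_1(Y)\le V_1(F(h,e))$ whenever $\{1,2\}$ can induce $Y$.

Among the networks in which $12$ is a component, let $h$ minimize $V_1$. Whatever
pair is selected at $h$, agents $1$ and $2$ can induce another such network.
Hence $V_1(F(h,e))\ge V_1(h)$ for all $e$, and
\[
V_1(h)=1+\frac1M\sum_eV_1(F(h,e))\ge1+V_1(h).
\]
This is a contradiction.
\end{proof}

\section{Foresight in the Connections Model}

A network is \textit{strongly efficient} if it maximizes the sum of one-period
payoffs. Combining Section \ref{sec:conn} with Theorem \ref{thm:main} gives the
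following result.

\begin{cor}\label{cor:conn}
Fix $\delta$, $c$, a finite set of types with $f(\theta)\ne c$ for every type,
and $\varepsilon>0$. There are $\alpha>0$ and $C$ such that the following holds
for all sufficiently large $N$ and all assignments of types. If $g$ pays every
agent at least $\varepsilon$, then some rule converges strongly to $g$, in
expected time at most $N^C$, and is strictly $\lfloor\alpha N\rfloor$-stable for
all $\gamma\in[1-N^{-C},1)$. In particular, this holds for every strongly
efficient network that pays every agent at least $\varepsilon$.
\end{cor}

\begin{proof}
Payoffs are $\beta$-regular for a fixed $\beta$. Take $C$ from Theorem
\ref{thm:main}, and put $\alpha=\min\{\varepsilon,1\}/C$ and
$k=\lfloor\alpha N\rfloor$.
\end{proof}

For example, take two types in fixed positive proportions, with values
$f_H>c>f_L$. Suppose that $(1-\delta)f_H<c$ and that the average value exceeds
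$c$. For large $N$, a star on all agents with a high type at the center is
strongly efficient \cite[Theorem 2(e)]{SV}. It is not pairwise stable, since the
center loses on every link to a low type. But all payoffs grow linearly in $N$,
so the corollary applies. Foresighted agents can build and keep this star with no
record of the past, even if a small constant fraction of them can act together.

The corollary also applies to very poor networks. Take identical agents with
$(1-\delta)f>c$. Every additional link then benefits its ends and harms nobody,
and the complete network is best for everyone. A line through all the agents pays
each of them at least $f-c$, so it too is a limit in the same strong sense.
Foresight makes efficiency possible here, but the absence of memory and the
threat of group deviations do not force it.

\section{Conclusion}

We have shown that, for regular payoffs in a large society, the convergence
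theorem of Song and van der Schaar survives two restrictions that its original
proof cannot accommodate. Strategies can depend on nothing but the current
network and the selected pair. They can also deter one-period deviations by
groups whose size is proportional to the population, provided that payoffs in the
target are bounded away from zero. The record of past deviations, the clock that
times a punishment, and the choice of whom to punish can all be stored in links
that the agents are willing to maintain.

The strategies are elaborate and the constants are large. The theorem is best
read as a statement about what these equilibrium requirements can rule out, which
is very little. Sharper predictions must come from elsewhere, for instance from
anonymity of strategies or from commitment within groups. Three questions remain
open: (1) whether the theorem holds when only the selected pair may sever links,
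as in \cite{DGR}; (2) which networks survive when groups of every size can
deviate; and (3) what happens when groups can agree on lotteries or make side
payments.

\begin{thebibliography}{99}

\bibitem{ADS} D.~Abreu, P.~K.~Dutta and L.~Smith. The folk theorem for repeated
games: a NEU condition. \textit{Econometrica} 62 (1994), 939--948.

\bibitem{AL} S.~N.~Ali and C.~Liu. Coalitions in repeated games.
arXiv:1906.00280, version of April 2026.

\bibitem{BCS} M.~Barlo, G.~Carmona and H.~Sabourian. Repeated games with
one-memory. \textit{Journal of Economic Theory} 144 (2009), 312--336.

\bibitem{DeMarzo} P.~M.~DeMarzo. Coalitions, leadership, and social norms: the
power of suggestion in games. \textit{Games and Economic Behavior} 4 (1992),
72--100.

\bibitem{DGR} B.~Dutta, S.~Ghosal and D.~Ray. Farsighted network formation.
\textit{Journal of Economic Theory} 122 (2005), 143--164.

\bibitem{DM} B.~Dutta and S.~Mutuswami. Stable networks. \textit{Journal of
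Economic Theory} 76 (1997), 322--344.

\bibitem{Dutta} P.~K.~Dutta. A folk theorem for stochastic games.
\textit{Journal of Economic Theory} 66 (1995), 1--32.

\bibitem{FM} D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with
discounting or with incomplete information. \textit{Econometrica} 54 (1986),
533--554.

\bibitem{GJ} A.~Gomes and P.~Jehiel. Dynamic processes of social and economic
interactions: on the persistence of inefficiencies. \textit{Journal of Political
Economy} 113 (2005), 626--667.

\bibitem{Heitzig} J.~Heitzig. Does the grand coalition form? Persistence,
arrival, and the role of the sharing rule in a dynamic process of nested binding
agreements. arXiv:2608.17766, 2026.

\bibitem{HMV} P.~J.-J.~Herings, A.~Mauleon and V.~Vannetelbosch. Farsightedly
stable networks. \textit{Games and Economic Behavior} 67 (2009), 526--541.

\bibitem{JN} M.~O.~Jackson and A.~van den Nouweland. Strongly stable networks.
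\textit{Games and Economic Behavior} 51 (2005), 420--444.

\bibitem{JW} M.~O.~Jackson and A.~Wolinsky. A strategic model of social and
economic networks. \textit{Journal of Economic Theory} 71 (1996), 44--74.

\bibitem{KR} H.~Konishi and D.~Ray. Coalition formation as a dynamic process.
\textit{Journal of Economic Theory} 110 (2003), 1--41.

\bibitem{PWK} F.~H.~Page Jr., M.~H.~Wooders and S.~Kamat. Networks and farsighted
stability. \textit{Journal of Economic Theory} 120 (2005), 257--269.

\bibitem{SV} Y.~Song and M.~van der Schaar. Dynamic network formation with
foresighted agents. arXiv:1509.00126, 2015.

\bibitem{Watts} A.~Watts. A dynamic model of network formation. \textit{Games and
Economic Behavior} 34 (2001), 331--341.

\end{thebibliography}

\end{document}
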